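\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Congestion-Free Control of Robotic Mobility-On-Demand Systems:\\ Approaching the Network Flow Bound\\ under Hard Road Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an autonomous mobility-on-demand (MOD) system in which each road segment holds only finitely many vehicles, so that queues spill back and gridlock is possible. Customers arrive as Poisson processes and are lost unless they receive a vehicle at once. Segments have a common, deterministic free-flow time, and vehicles may slow down and overtake. A linear network flow program bounds the performance of every policy. We prove that a causal policy serves a fraction $1-\varepsilon$ of any feasible flow, on every route, without ever overloading a segment and with every ride lasting at most $1+\varepsilon$ times its free-flow time. Two conditions suffice. Each segment must hold $C\varepsilon^{-2}\log(1/\varepsilon)$ vehicles, regardless of the size of the network. The number of vehicles per station must exceed a fixed polynomial in $1/\varepsilon$ and the logarithms of the fleet size and the longest route length. The capacity condition is optimal up to its logarithm. Under a similar fleet condition, capacity three suffices to serve a constant fraction with rides longer by a constant factor. In contrast, with prescribed routes, no fixed capacity guarantees a constant fraction if vehicles always keep free-flow speed. Our constants are absolute but very large.
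\end{abstract}

\section{Introduction}

A shared fleet of self-driving cars must travel empty part of the time, because customers do not leave vehicles where the next customers need them. Zhang and Pavone \cite{ZP} described such an autonomous mobility-on-demand (MOD) system as a closed queueing network and showed how to choose the empty, or \emph{rebalancing}, trips by linear programming. They also asked what these trips do to traffic. They modeled roads as finite-server queues, observed numerically that rebalancing seldom raises peak congestion, and left open the design of policies that take congestion into account.

Later work has mostly treated congestion and randomness separately. Deterministic network flow models include road capacities or delay functions \cite{RZHP,SSP}. Within such a model, rebalancing needs no additional capacity on a symmetric network \cite{RZHP}. Stochastic models give guarantees against the best feedback policy \cite{BDLY,BFL}, now tight for static policies at every fleet size \cite{ES}, but their vehicles do not interact on the roads. Between the two, \cite{IRZP} keeps infinite-server roads and, as the fleet grows, bounds the mean load or the overload probability of each road. Similarly, \cite{RZP} rounds a flow at random and bounds the probability of violating the capacities.

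These results do not say whether a finite fleet facing random demand can deliver the planned flows when a full road admits no one. The obstacle grows with the city. Under uncoordinated traffic at a given utilization, each segment is full with a fixed positive probability, so a long trip can expect to meet many full segments. A blocked vehicle then occupies the segment behind it, and a cycle of full segments can lock. A union bound avoids this only if capacities grow with the size of the network, and streets do not widen as a city expands.

\emph{Statement of contributions}: We show that capacities need not grow. We consider Poisson demand with passenger loss, segments with a common deterministic free-flow time, and vehicles that may slow down and overtake. Let $N$ be the number of stations, $m$ the fleet size, and $n$ the sum of $m$ and the length of the longest route. Our contribution has three parts.

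First, if all capacities are at least $C\varepsilon^{-2}\log(1/\varepsilon)$ and $m\ge N(\varepsilon^{-1}\log n)^C$, then every feasible flow can be realized up to a factor $1-\varepsilon$. No segment is ever overloaded, and no ride is lengthened by more than a factor $1+\varepsilon$ (Theorem~\ref{thm:main}). The policy is thus nearly optimal even among policies that know the future. Second, if all capacities are at least three and $m\ge CN(\log n)^C$, a constant fraction can be realized with rides lengthened by a constant factor (Theorem~\ref{thm:three}). Third, capacity of order $\varepsilon^{-2}$ is necessary for the first result, and with prescribed routes speed control is necessary for both. These are scaling results: the constants in our proofs are far too large for the design of an actual system.

The main tool is an online timetable for Poisson traffic (Theorem~\ref{thm:time}), whose closest relatives come from packet routing. Leighton, Maggs and Rao \cite{LMR} schedule a \emph{known} set of packets with bounded queues, within a constant factor of optimal. We borrow their repeated use of random delays and the local lemma. For regulated sessions, \cite{AFHLZ} obtains bounded queues and delay of order path length plus inverse session rate. The second term is prohibitive for a rarely requested origin--destination pair. Delay proportional to path length is obtained for Poisson traffic in \cite{SX}, without hard buffer limits. Our timetable combines hard limits, nearly full utilization and nearly free-flow travel on every route. Two further ingredients have antecedents: reserving bandwidth for traffic that fails a first attempt \cite{SV}, and keeping conditional failure probabilities below a threshold \cite{Beck}. Road reservations as a means of avoiding congestion are studied in \cite{Men}.

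\emph{Organization}: Section~\ref{sec:back} collects the known results that we use, and Section~\ref{sec:model} defines the model and the flow bound. Section~\ref{sec:time} constructs the timetable. Section~\ref{sec:main} couples it to the queueing network of \cite{ZP} and proves the main theorems. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Background Material}\label{sec:back}

\subsection{Balanced closed networks}

Consider $m'$ tokens, $N$ stations and finitely many routes between stations. Route $r$ has a fixed duration $\tau_r$ and receives independent Poisson requests at rate $z_r$. A request that finds a token at its origin sends it along the route. We call $z$ \emph{balanced} if the total rates into and out of each station agree. In that case we have the network of \cite{ZP} with equal relative utilizations at all stations.

Let $V=\sum_r z_r\tau_r$, and let $G(k)$ be the coefficient of $w^k$ in $(1-w)^{-N}\exp(Vw)$. By the product form and its insensitivity \cite{BCMP,Barbour}, there is a stationary regime in which each placement of the $m'$ tokens with $k_r$ of them on route $r$ has probability
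\[
\frac1{G(m')}\prod_r \frac{(z_r\tau_r)^{k_r}}{k_r!}.
\]
For a disconnected network this is a mixture of stationary regimes.

A station holds at least $k$ tokens with probability $G(m'-k)/G(m')$. Hence every station has availability $A=G(m'-1)/G(m')$, and on average $AV$ tokens are in transit. The sequence $G$ is a convolution of log-concave sequences, so it is log-concave and $G(m'-k)/G(m')\le A^k$. Counting tokens gives $m'\le V+N/(1-A)$, and we obtain the standard estimate
\begin{equation}\label{eq:avail}
1-A\le N/(m'-V)\qquad\text{if } m'>V.
\end{equation}

\subsection{Probabilistic tools}

If $Z$ is Poisson or a sum of independent indicators, and $\E Z\le\mu$, then for $s>0$
\begin{equation}\label{eq:chernoff}
\Prob(Z\ge\mu+s)\le\exp\Bigl(-\frac{s^2}{2(\mu+s)}\Bigr).
\end{equation}

We use the local lemma in the following form. Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d$ events, itself included. If $3pd\le1$, then some values of the variables avoid all the events, and the resampling algorithm of \cite{MT} finds such values almost surely.

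Finally, let $\xi$ be a Poisson process with finite nonatomic intensity. Let $f$ be a function of finite point sets with $0\le f(\xi)\le|\xi|$ and
\begin{gather*}
0\le f(\xi)-f(\xi\setminus a)\le\Delta\quad\text{for all }a\in\xi,\\
\textstyle\sum_{a\in\xi}\bigl(f(\xi)-f(\xi\setminus a)\bigr)\le\alpha f(\xi).
\end{gather*}
Then $\Prob(f\ge\E f+s)\le\exp(-s^2/(2\alpha\Delta(\E f+s)))$. In particular,
\begin{equation}\label{eq:self}
\Prob(f\ge2s)\le\exp\bigl(-s/(4\alpha\Delta)\bigr)\qquad\text{for }s\ge\E f.
\end{equation}
This is the inequality of McDiarmid and Reed \cite{MR} for the $(\alpha,0)$-self-bounding function $f/\Delta$. They state it for independent variables. To pass to $\xi$, take $k$ variables, each a random point with probability $\E|\xi|/k$ and void otherwise, and let $k\to\infty$. The laws converge in total variation, and the means converge because $f(\xi)\le|\xi|$.

\section{Model Description and Problem Formulation}\label{sec:model}

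\subsection{Model of a MOD system with finite roads}

The road network is a finite directed graph whose edges are called \emph{segments}. A vehicle needs at least one time unit to cross a segment, and the controller may have it take longer. Segment $e$ has an integer capacity $c_e\ge1$. At $N\ge2$ of the vertices there are stations with unlimited parking.

A \emph{route} $r$ is a path of $T_r$ distinct segments from one station to another. A set of permitted routes is given, for example all routes or all shortest routes. We assume that any two stations are connected, in both directions, by chains of permitted routes. Every trip follows a permitted route, and a vehicle occupies a segment at all times between its departure and its arrival.

There are $m$ vehicles, initially parked, and we set $n=m+\max_rT_r$. Customers from station $i$ to station $j$ arrive as independent Poisson processes of rate $\lambda_{ij}$. An arriving customer is either assigned an idle vehicle at $i$ immediately or is lost. A \emph{ride} lasts from the customer's arrival to delivery, and so includes any wait before departure.

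A policy decides on admissions, empty trips, routes, departure times and speeds, and may be randomized. It is \emph{causal} if it does not use future arrivals. It is \emph{safe} if no segment $e$ ever holds more than $c_e$ vehicles.

Three features of the model deserve comment. First, a segment is a finite-server road queue as in \cite{ZP}, but it has no waiting room and is shared by all routes through it. As in any multi-server queue, vehicles may leave in a different order than they entered. Second, longer roads are represented as chains of segments. Third, crossing times are controlled rather than random, so the only exogenous randomness is the demand.

\subsection{The network flow bound}

A \emph{plan} gives each permitted route a customer flow $x_r$ and a total vehicle flow $y_r$, with $0\le x_r\le y_r$, such that $y$ is balanced and
\begin{equation}\label{eq:plan}
\sum_{r:\,i\to j}x_r\le\lambda_{ij},\qquad
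\sum_{r\ni e}y_r\le c_e,\qquad
\sum_r y_rT_r\le m
\end{equation}
for all $i,j,e$. This is the capacitated flow model of \cite{RZHP}, written in terms of routes and with a fleet constraint.

Plans bound every safe policy, causal or not. Let $x_r(t)$ and $y_r(t)$ be the expected numbers of customer trips and of all trips completed on $r$ by time $t$, divided by $t$. Counting arrivals, time spent on $e$, and total driving time gives the three inequalities in \eqref{eq:plan}. Balance holds up to $m/t$. Thus every limit point of $(x(t),y(t))$ is a plan. We call $\liminf_t x_r(t)$ the \emph{service rate} on $r$.

The same bound applies if overloading is allowed, under any traffic law in which speed never exceeds free-flow speed and the long-run flow through $e$ never exceeds $c_e$. One may therefore also read $c_e$ as the critical occupancy at which a jam begins.

\subsection{Problem formulation}

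\begin{quote}
{\bf Safe Realization Problem (SRP)}: Given a plan $(x,y)$, find a safe causal policy whose service rate on every route $r$ is close to $x_r$ and whose rides on $r$ last little more than $T_r$.
\end{quote}

A plan that maximizes revenue, or any nonnegative weighted sum of customer flows, is the solution of a linear program. By the bound above, solving the SRP for that plan nearly solves the stochastic control problem.

\section{Online Timetables}\label{sec:time}

In this section we ignore the supply of vehicles and schedule an open stream of requests. A long trip can afford to give long notice, so it is booked at a coarse time resolution and its timing is refined later. A short trip is booked directly at a fine resolution. A request that does not fit is moved to a coarser resolution.

\subsection{Requests, lanes and scales}

Fix an integer $c\ge c_0$ and a \emph{pace} $\theta\in[c^{-2},2]$, and let
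\[
\delta=400\sqrt{(\log c)/c}.
\]
Here $c_0$ is an absolute constant, large enough that $\delta\le1/2$ and that the numerical inequalities below hold.

There are finitely many \emph{lanes} $\ell$, each with a limit $c_\ell\in[c,2c)$. Later a lane will be a share of the capacity of a segment. In this section a route $r$ is a sequence of $T_r$ distinct lanes. From time $0$, requests for the routes arrive as independent Poisson processes with rates $z_r$, where
\begin{equation}\label{eq:load}
\textstyle\sum_{r\ni\ell}z_r\le(1-\delta)c_\ell\qquad\text{for every lane }\ell.
\end{equation}
A \emph{timetable} gives each request $T_r+1$ increasing \emph{event} times, namely its entries into the successive lanes and its final arrival. The time between consecutive events of a request is a \emph{gap}.

Define the scales
\[
L_0=1+7/c,\qquad L_1=c,\qquad L_{j+1}=L_j^{20}\quad(j\ge1).
\]
The \emph{windows} of level $0$ are the intervals $[k/c,k/c+L_0)$, $k\in\mathbb Z$. Those of level $j\ge1$ are the intervals $[kL_j,(k+1)L_j)$. Any time lies in at most $2c$ windows of a given level. The slack at level $j$ is $s_j=\sigma_jcL_j$, where
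\[
\sigma_0=30\sqrt{(\log c)/c},\qquad \sigma_j=c^{-1/2}L_j^{-1/4}\quad(j\ge1).
\]
Then $\sum_j\sigma_j\le2\sigma_0$. The numbers $p_j=\exp(-s_j^2/(6cL_j))$ satisfy
\begin{equation}\label{eq:pj}
p_0\le c^{-150},\qquad p_j=\exp(-L_j^{1/2}/6)\quad(j\ge1).
\end{equation}

A route has \emph{class} $0$ if $T_r<L_1^7$, and class $j\ge1$ if $L_j^7\le T_r<L_{j+1}^7$. Let $\rho_{\ell j}$ be the total rate of the class-$j$ routes through $\ell$.

\subsection{The booking rule}

Let $H_0=0$ and $H_j=4L_j^3$ for $j\ge1$. The level-$j$ \emph{nominal} events of a request made at time $t$ are
\[
t+H_j+k\theta,\qquad k=0,\dots,T_r.
\]
Every level-$j$ window of lane $\ell$ has the quota
\[
Q_{\ell j}=\lfloor\rho_{\ell j}L_j+4s_j\rfloor .
\]
A request first \emph{reaches} the level equal to its class. On reaching level $j$ it inspects, for each lane $\ell$ of its route, the level-$j$ windows that contain its level-$j$ nominal entry into $\ell$. Such a window is \emph{full} if it contains at least $Q_{\ell j}$ level-$j$ nominal entries into $\ell$ of earlier requests that reached level $j$. These requests count whether or not they stayed at that level.

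If some inspected window is full, the request is \emph{bumped} at level $j$ and reaches level $j+2$. Otherwise it \emph{settles} at level $j$. The quotas tend to infinity, so every request settles, and its level is known as soon as it is made. We call a request \emph{punctual} if it is never bumped, and \emph{deferred} otherwise.

\subsection{Construction of the timetable}

We need two lemmas, both proved in the supplemental material. The first says that bumps are rare and seldom occur in large groups. Probabilities for a given request refer to inserting it into the Poisson process.

\begin{lemma}[Booking]\label{lem:book}
The booking rule has the following properties.
\begin{enumerate}
\item A request on any route, at any time, is bumped at level $j$ with probability at most $L_{j+2}^{-5}$. For $j\ge1$ this probability is also at most $\exp(-L_j^{1/5})$.
\item Let $j\ge2$, and let $\mathcal A$ be a bounded measurable set of route--time pairs that contains $\nu$ requests on average. Let $Y$ count the requests in $\mathcal A$ that are bumped into level $j$. Then for $s\ge\nu L_j^{-5}$,
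\[
\Prob(Y\ge2s)\le\exp\bigl(-s/(4L_j^{1/2})\bigr).
\]
\end{enumerate}
\end{lemma}

The second lemma turns traffic that is regular at one scale into traffic that is regular at the next finer scale. Its conclusion holds for every input, with no failure probability.

\begin{lemma}[Refinement]\label{lem:refine}
Let $j\ge0$ and $L'=L_{j+1}$. Consider a timetable with no events before time $0$ and all gaps at least $1/(2c^2)$. Suppose each level-$(j+1)$ window contains at most $q_\ell L'$ entries into lane $\ell$, where $q_\ell\le2c$. Then one can construct a new timetable for the same requests such that
\begin{enumerate}
\item each level-$j$ window contains at most $q_\ell L_j+2s_j$ entries into $\ell$;
\item each event is postponed by an amount in $[0,L'^2]$;
\item each gap is divided by a number in $[1-1/L',1+1/L']$;
\item the new events up to any time $u$ are computed from the old events up to time $u+3L'^3$.
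\end{enumerate}
\end{lemma}

\begin{theorem}[Online timetable]\label{thm:time}
Under \eqref{eq:load} there is a timetable for all requests, whose events up to any time $t$ are computed from the requests made up to $t$, such that
\begin{enumerate}
\item no interval of length $1+6/c$ contains more than $c_\ell$ entries into lane $\ell$;
\item every gap lies in $[(1-2/c)\theta,(1+2/c)\theta]$;
\item a punctual request arrives within $(1+1/c)\theta T_r$ of being made, and a request deferred to level $j$ arrives within $\theta T_r+5L_j^3$;
\item a request on any route, at any time, is punctual with probability at least $1-1/c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that there are finitely many requests. We build timetables $\mathcal T_j$ for the requests settled at levels $j$ and above, starting from a level so high that there are none. To obtain $\mathcal T_j$, apply Lemma~\ref{lem:refine} to $\mathcal T_{j+1}$ and add the nominal events of the requests settled at level $j$.

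Since $\sum_{j\ge1}1/L_j\le1.1/c$, any run of refinements changes a gap by a factor in $[1-2/c,1+2/c]$. This gives claim 2 and the gap hypothesis of the lemma at every stage.

Put $q_{\ell j}=\sum_{i\ge j}(\rho_{\ell i}+6\sigma_ic)$. By \eqref{eq:load},
\[
q_{\ell0}L_0\le(1-\delta+12\sigma_0)(1+7/c)\,c_\ell\le c_\ell,
\]
and in particular $q_{\ell j}\le2c$. We claim that $\mathcal T_j$ has at most $q_{\ell j}L_j$ entries into $\ell$ in each level-$j$ window. By downward induction, the refined requests contribute at most $q_{\ell,j+1}L_j+2s_j$. By the booking rule, those settled at level $j$ contribute at most $\rho_{\ell j}L_j+4s_j$. The sum is $q_{\ell j}L_j$. Every interval of length $1+6/c$ lies in a level-$0$ window, so $\mathcal T_0$ satisfies claim 1.

For causality, let $h_j=3\sum_{i=1}^jL_i^3$, so that $h_0=0$ and $h_j\le H_j$. At time $t$ all nominal events of level $j$ up to $t+H_j$ are known. By part 4 of Lemma~\ref{lem:refine} and downward induction, $\mathcal T_j$ is then known up to $t+h_j$. Thus $\mathcal T_0$ is causal, and the construction extends to an infinite stream of requests.

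A request settled at level $0$ follows its nominal events. One settled at level $j\ge1$ arrives within
\[
\theta T_r+H_j+\textstyle\sum_{i=1}^jL_i^2\le\theta T_r+5L_j^3.
\]
If it is punctual, then $\theta T_r/c\ge L_j^7/c^3\ge5L_j^3$. This proves claim 3. Claim 4 follows from Lemma~\ref{lem:book}, applied at the level of the request's class.
\end{proof}

For $\theta=1+3/c$ every gap lies in $[1,1+6/c]$, so claim 1 implies that lane $\ell$ never holds more than $c_\ell$ vehicles. Deferrals add at most $\sum_{j\ge2}5L_j^{-2}\le1/c$ to the expected trip time. Hence \emph{all} Poisson traffic satisfying \eqref{eq:load} can be carried within the limits, with expected trip time at most $(1+6/c)T_r$ on each route.

\section{Congestion-Free Rebalancing}\label{sec:main}

\subsection{Closing the network}

With a finite fleet, a delay on one trip affects the supply of vehicles for later trips, and the product form is lost. We therefore let the controller simulate an undisturbed token network, and we let the real vehicles follow the tokens. A reserve at each station covers the vehicles that are late.

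Consider the setting of Section~\ref{sec:time}, with each sequence of lanes following a permitted route. The unit of time may be any duration at least as long as the free-flow time of a segment. As in \cite{ZP}, the requests on each route are the superposition of real customers and independent \emph{virtual} ones generated by the controller.

\begin{lemma}[From timetables to a fleet]\label{lem:fleet}
Suppose that $z$ is balanced and satisfies \eqref{eq:load}, and that $m\ge N(c\log n)^{2001}$. Let $\tau_r\in[1,3n]$ satisfy
\[
\textstyle\sum_rz_r\tau_r\le(1-3/c)m.
\]
Suppose that the trips of Theorem~\ref{thm:time} can be driven safely and causally so that a punctual trip ends within $\tau_r$ of its request, and a trip deferred to level $j$ ends within $\tau_r+5L_j^3$. Then a safe causal policy with $m$ vehicles serves a fraction at least $1-4/c$ of the real requests on every route $r$, each within $\tau_r$.
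\end{lemma}

\begin{proof}
\emph{Reserves.} Let $J\ge1$ be least with $L_J\ge(20\log n)^5$. Either $J=1$ and $L_{J+1}=c^{20}$, or $L_{J+1}=L_{J-1}^{400}$. In both cases
\[
L_{J+1}\le(c\log n)^{2000}\le m/(Nc).
\]
Let $z(i)$ be the total request rate into station $i$, and define
\[
\beta_{ij}=\frac{6z(i)}{L_j^{2}}+80L_j^{1/2}\log n,\qquad
b_i=\Bigl\lceil\sum_{j=2}^{J+1}2\beta_{ij}\Bigr\rceil.
\]
Then $b_i\le z(i)/c+L_{J+1}$. Since $\tau_r\ge1$, we have $\sum_iz(i)\le m$, and so $\sum_ib_i\le2m/c$. We use $m'=m-\sum_ib_i$ tokens, with route durations $\tau_r$. By \eqref{eq:avail}, their availability satisfies $1-A\le Nc/m\le1/c$.

\emph{Policy.} Time is divided into epochs of length $n^5+n^4$. At the start of an epoch, sample a stationary state of the token network. Moving vehicles one at a time, bring to station $i$ its reserve $b_i$, together with one vehicle for each token that is at $i$ or headed there. This takes time at most $mN\max_rT_r\le n^3$.

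An active period of length $n^5$ follows, and customers are rejected outside it. During this period every request is passed both to the token network and to a fresh copy of the timetable. It is booked whether or not it finds a token, so the timetable depends on the Poisson requests and not on the tokens.

When a request takes a token, assign it an idle vehicle at its origin, provided that there is one and that the request was not bumped at any level $j\ge J$. The vehicle then drives the booked trip. It carries the customer if the request is real and punctual, and travels empty otherwise.

The driven trips are a subset of the booked ones, so the policy is always safe. They all end within $3n+5L_{J+1}^3\le6n^3$ of the end of the active period, and hence within the epoch.

\emph{Late vehicles.} Measure time from the start of the active period. A request on $r$ made at time $t$ is \emph{due} at $t+\tau_r$. For $2\le j\le J+1$ and integers $0\le k\le n^5$, let $Y_{ijk}$ count the requests with destination $i$ that are bumped into level $j$ and are due in $[k-5L_j^3,k+1]$. On average at most $6L_j^3z(i)$ requests with destination $i$ are due in this interval. Lemma~\ref{lem:book} therefore gives
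\[
\Prob(Y_{ijk}\ge2\beta_{ij})\le n^{-20}.
\]
The period has at most $n^6$ requests on average. Each is bumped at some level $j\ge J$ with probability at most
\[
\textstyle\sum_{j\ge J}\exp(-L_j^{1/5})\le2n^{-20}.
\]
Call a set of requests \emph{good} if it has no such bump and $Y_{ijk}<2\beta_{ij}$ for all $i,j,k$. Since $N,J\le n$, a union bound shows that the requests of the period are good with probability at least $1-1/n$. Bookings depend only on earlier requests, so the same bound holds for the requests made before any given time $t$.

Suppose that the requests before $t$ are good. A vehicle that is behind its token belongs to a deferred request, so at most $b_i$ vehicles are overdue at $i$ at any time up to $t$. As long as every token departure has received a vehicle, the number of idle vehicles at $i$ is at least
\[
(\text{tokens at }i)+b_i-(\text{vehicles overdue at }i).
\]
By induction over the requests, a station therefore has an idle vehicle whenever it has a token, up to time $t$.

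\emph{Service.} A real request at time $t$ is served if it is punctual, it finds a token, and the earlier requests are good. The last two conditions concern only the past. The three conditions fail with probabilities at most $1/c$, $1/c$ and $1/n$, respectively. Active periods make up a fraction at least $1-1/n$ of the time, and $n\ge c$. The claim follows.
\end{proof}

\subsection{Nearly optimal control}

\begin{theorem}[Solution to the SRP]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\varepsilon\in(0,1/2]$. Suppose that
\[
\min_ec_e\ge C\varepsilon^{-2}\log(1/\varepsilon),\qquad m\ge N(\varepsilon^{-1}\log n)^C.
\]
Then for every plan $(x,y)$ there is a safe causal policy under which
\begin{enumerate}
\item the service rate on every route $r$ is at least $(1-\varepsilon)x_r$;
\item every ride on $r$ lasts at most $(1+\varepsilon)T_r$;
\item no vehicle spends more than $1+\varepsilon$ time units crossing a segment.
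\end{enumerate}
\end{theorem}

\begin{proof}
Take $c=\lceil C_1\varepsilon^{-2}\log(1/\varepsilon)\rceil$, with $C_1$ an absolute constant so large that $c\ge c_0$ and $\delta+6/c\le\varepsilon$. For large $C$, the hypotheses give $c_e\ge c$ and $m\ge N(c\log n)^{2001}$.

Write each $c_e$ as a sum of integers in $[c,2c)$, and let these be the limits of the lanes of $e$. A customer from $i$ to $j$ becomes a request for route $r:i\to j$ with probability $(1-\delta)x_r/\lambda_{ij}$, and is rejected if no route is drawn. Add virtual requests at rate $(1-\delta)(y_r-x_r)$. Each request independently draws one lane on each of its segments, with probability proportional to the lane's limit. The resulting streams are independent and Poisson. Their rates are balanced and satisfy \eqref{eq:load}.

Take $\theta=1+3/c$ and drive the timetable exactly. Every crossing takes between $1$ and $1+6/c$ time units. As noted after Theorem~\ref{thm:time}, no lane exceeds its limit, and hence no segment exceeds its capacity.

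The timing hypothesis of Lemma~\ref{lem:fleet} holds with $\tau_r=(1+5/c)T_r$. Moreover,
\[
\textstyle\sum_rz_r\tau_r\le(1-\delta)(1+5/c)m\le(1-3/c)m.
\]
The lemma gives service rates of at least $(1-4/c)(1-\delta)x_r\ge(1-\varepsilon)x_r$, with rides of at most $\tau_r\le(1+\varepsilon)T_r$. The moves at the start of an epoch are made at free-flow speed, so claim 3 holds as well.
\end{proof}

We can now return to the question of \cite{ZP} about rebalancing and traffic. The flow-level fact behind the next statement is due to \cite{RZHP}. Theorem~\ref{thm:main} transfers it to the stochastic system.

\begin{corollary}[Two-way streets]
Suppose that the segments come in opposite pairs of equal capacity and that all routes are permitted. Suppose that the whole demand can be routed by flows $x$ that respect the capacities when rebalancing is ignored. If $m\ge2\sum_rx_rT_r$ and the hypotheses of Theorem~\ref{thm:main} hold, then a safe causal policy serves a fraction at least $1-\varepsilon$ of the demand of every origin--destination pair.
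\end{corollary}

\begin{proof}
Let $f_e$ be the customer flow on $e$, and let $\bar e$ be the opposite segment. Add the empty flow $(f_{\bar e}-f_e)^+$ on each $e$. The total flow $\max(f_e,f_{\bar e})$ is a circulation, respects the capacities, and sums to at most $2\sum_rx_rT_r$. The empty flow is conserved away from the stations, so it decomposes into routes and cycles. Discard the cycles to obtain a plan, and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Roads of small capacity}

On narrow roads we use the timetable only as a guide, and let vehicles advance in stages between widely separated stopping places. For offline packet schedules with very small buffers, see \cite{Sch}.

\begin{theorem}[Capacity three]\label{thm:three}
There is an absolute constant $C$ such that the following holds. If $c_e\ge3$ for all $e$ and $m\ge CN(\log n)^C$, then for every plan $(x,y)$ there is a safe causal policy with service rate at least $x_r/C$ and rides of at most $CT_r$ on every route $r$.
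\end{theorem}

\begin{proof}
Take $c=c_0$ and $\theta=1/(4c)$. Let one unit of timetable time last $D=578c^3$ physical units. Divide segment $e$ into $\lfloor c_e/3\rfloor$ lanes with three places each, and give every lane the timetable limit $c_\ell=c$.

Generate requests as in the proof of Theorem~\ref{thm:main}, with $1/(6D)$ in place of $1-\delta$ and with uniformly drawn lanes. In timetable units the request rate on $r$ is $y_r/6$. Each lane has load at most $c_e/(6\lfloor c_e/3\rfloor)<1$, so \eqref{eq:load} holds. All gaps of the timetable lie in $[1/(8c),1/(2c)]$.

Say that a trip \emph{spans} round $k$ if its first entry is at most $k$ and its arrival is at least $k+1$. Such a trip enters at least $c$ lanes during $[k,k+1)$, while each lane is entered at most $c$ times in that interval. By Hall's theorem, the spanning trips can be given distinct \emph{stops}, each a lane that the trip enters during $[k,k+1)$.

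We execute round $k$ during timetable time $[k+1,k+2)$, when these data are known. Each spanning trip moves to its new stop. Each trip whose timetabled arrival lies in $[k,k+1)$ moves to its destination.

A move starts either from a stop of round $k-1$ or from the origin of a trip whose first entry exceeds $k-1$. It therefore uses only lanes that the trip enters, in the timetable, during $[k-1,k+1)$. So each move uses at most $17c$ lanes, and each lane is used by at most $2c$ moves. Color the moves greedily with $34c^2$ colors so that moves of one color share no lane. Drive the color classes one after another at free-flow speed. This takes at most $34c^2\cdot17c=D$ physical units.

At any moment a lane holds at most one vehicle at its old stop, one at its new stop, and one in motion. The execution is thus safe, and each trip ends at most two timetable units after its timetabled arrival. Lemma~\ref{lem:fleet} applies with $\tau_r=3T_r$, since $\sum_rz_r\tau_r\le m/2$. In physical units, the service rate is at least $x_r/(12D)$ and rides last at most $3DT_r$.
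\end{proof}

\section{Limits of Congestion-Free Control}\label{sec:limits}

The capacity condition of Theorem~\ref{thm:main} can be improved by at most its logarithmic factor.

\begin{proposition}
There is an absolute constant $\kappa>0$ with the following property. For every $c\ge1$ there are a network with all capacities $c$ and a plan for which claims 1 and 2 of Theorem~\ref{thm:main} require $\varepsilon\ge\kappa/\sqrt c$, however large the fleet.
\end{proposition}

\begin{proof}
Join two stations by one segment in each direction, and let $\lambda_{12}=c$. For $m\ge2c$ there is a plan that serves all of this demand. Suppose that both claims hold with $\varepsilon\le1/(2\sqrt c)$.

A served customer who arrives in $[t,t+1-\varepsilon)$ enters the segment before $t+1$ and leaves no earlier than $t+1$. So at most $c$ of the customers arriving in this interval are served. Their number $Z$ is Poisson with mean between $c-\sqrt c/2$ and $c$. At the smallest such mean, $\E(Z-c)^+/\sqrt c$ is positive for every $c$, and has a positive limit by the central limit theorem. It is therefore at least an absolute constant $\kappa'>0$. The lost fraction is at least $\kappa'/\sqrt c$, and we may take $\kappa=\min(\kappa',1/2)$.
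\end{proof}

Theorem~\ref{thm:main} changes speeds only slightly, but these changes cannot be omitted. The next example adapts a construction for wormhole routing \cite{CMS}.

\begin{proposition}
For all integers $M>c\ge1$ there are a two-station network with all capacities $c$, a set of permitted routes, and a plan for all large $m$, with the following property. Every safe policy whose vehicles cross each segment in exactly one time unit serves at most a fraction $2c^2/M$ of the planned customer flow.
\end{proposition}

\begin{proof}
List the $(c+1)$-element subsets of $\{1,\dots,M\}$ as $S_1,\dots,S_K$. Permit $M$ routes of length $2K+1$ from station 1 to station 2. The routes in $S_k$ share their segment in position $2k$, and all other segments are private. Add $M$ private one-segment return routes. With $\lambda_{12}=M/2$, a flow of $1/2$ on every route gives a plan for all large $m$, because $(c+1)/2\le c$.

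Consider the vehicles that leave station 1 during $[t,t+1)$. At free-flow speed, those that share a segment are all on it at some instant. They can therefore use at most $c$ different routes, with at most $c$ vehicles on each. The total service rate is at most $c^2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that, with Poisson demand and controlled travel times, the capacitated flow model describes what an autonomous MOD system can deliver on roads of finite storage. Given polylogarithmically many vehicles per station, the road capacity needed for a prescribed accuracy does not depend on the size or shape of the network. The policy keeps the virtual passengers of \cite{ZP} and adds reservations, small changes of speed, and a reserve of vehicles.

Several questions remain. The first is whether similar guarantees hold with random crossing times, or when overtaking is forbidden. The second is whether the factor $\log(1/\varepsilon)$ in the capacity and the dependence on $\log n$ in the fleet size can be removed. The third is whether a decentralized rule with moderate constants can replace the local lemma, which would make the approach testable on city data.

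\begin{thebibliography}{99}
\bibitem{ZP} R. Zhang and M. Pavone. Control of robotic mobility-on-demand systems: a queueing-theoretical perspective. arXiv:1404.4391, 2014.
\bibitem{RZHP} F. Rossi, R. Zhang, Y. Hindy, and M. Pavone. Routing autonomous vehicles in congested transportation networks: structural properties and coordination algorithms. \emph{Autonomous Robots}, 42, 2018. arXiv:1603.00939.
\bibitem{SSP} K. Solovey, M. Salazar, and M. Pavone. Scalable and congestion-aware routing for autonomous mobility-on-demand via Frank-Wolfe optimization. arXiv:1903.03697, 2019.
\bibitem{BDLY} A. Braverman, J. G. Dai, X. Liu, and L. Ying. Empty-car routing in ridesharing systems. \emph{Operations Research}, 67, 2019.
\bibitem{BFL} S. Banerjee, D. Freund, and T. Lykouris. Pricing and optimization in shared vehicle systems: an approximation framework. \emph{Operations Research}, 70, 2022.
\bibitem{ES} A. N. Elmachtoub and J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.
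\bibitem{IRZP} R. Iglesias, F. Rossi, R. Zhang, and M. Pavone. A BCMP network approach to modeling and controlling autonomous mobility-on-demand systems. arXiv:1607.04357, 2016.
\bibitem{RZP} F. Rossi, R. Zhang, and M. Pavone. Congestion-aware randomized routing in autonomous mobility-on-demand systems. arXiv:1609.02546, 2016.
\bibitem{LMR} F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in $O$(congestion + dilation) steps. \emph{Combinatorica}, 14, 1994.
\bibitem{AFHLZ} M. Andrews, A. Fern\'andez, M. Harchol-Balter, T. Leighton, and L. Zhang. General dynamic routing with per-packet delay guarantees of $O$(distance + 1/session rate). \emph{SIAM J. Computing}, 30, 2000.
\bibitem{SX} D. Shah and Q. Xie. Centralized congestion control and scheduling in a datacenter. Preprint, 2017.
\bibitem{SV} C. Scheideler and B. V\"ocking. From static to dynamic routing: efficient transformations of store-and-forward protocols. \emph{SIAM J. Computing}, 30, 2000.
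\bibitem{Beck} J. Beck. An algorithmic approach to the Lov\'asz local lemma I. \emph{Random Structures \& Algorithms}, 2, 1991.
\bibitem{Men} C. Menelaou, P. Kolios, S. Timotheou, C. G. Panayiotou, and M. Polycarpou. Controlling road congestion via a low-complexity route reservation approach. \emph{Transportation Research Part C}, 81, 2017.
\bibitem{BCMP} F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. \emph{J. ACM}, 22, 1975.
\bibitem{Barbour} A. D. Barbour. Networks of queues and the method of stages. \emph{Advances in Applied Probability}, 8, 1976.
\bibitem{MT} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 57, 2010.
\bibitem{MR} C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. \emph{Random Structures \& Algorithms}, 29, 2006.
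\bibitem{Sch} C. Scheideler. \emph{Universal Routing Strategies for Interconnection Networks}. LNCS 1390, Springer, 1998.
\bibitem{CMS} R. J. Cole, B. M. Maggs, and R. K. Sitaraman. On the benefit of supporting virtual channels in wormhole routers. \emph{J. Computer and System Sciences}, 62, 2001.
\end{thebibliography}

\section*{Supplemental Material}

\begin{proof}[Proof of Lemma~\ref{lem:book}]
Every count below concerns a bounded time range and depends on no later requests, so we may work with finite sets of requests. For such a set $\xi$, let $S_j(\xi)$ be the set of requests that reach level $j$. Their routes have fewer than $L_{j+1}^7$ lanes, so each of them inspects at most $2cL_{j+1}^7$ windows at that level.

We first establish three deterministic properties.

(a) \emph{If $\xi\subseteq\xi'$, then $S_j(\xi)\subseteq S_j(\xi')$.} This is clear for $j=0,1$. Enlarging $S_j$ can only make more windows full, so the property passes from $j$ to $j+2$.

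(b) \emph{Each $a\in S_j(\xi)$ has a certificate $\zeta\subseteq\xi$ with $a\in S_j(\zeta)$ and $|\zeta|\le\alpha_j$}, where
\[
\alpha_0=\alpha_1=1,\qquad\alpha_{j+2}=3cL_j\alpha_j.
\]
A request of class $j+2$ certifies itself. For a request bumped at level $j$ in a window of lane $\ell$, take the union of its level-$j$ certificate and those of $Q_{\ell j}$ earlier requests in that window. By (a) this is a certificate, and $Q_{\ell j}+1\le3cL_j$.

(c) \emph{Adding one request to $\xi$ adds at most $\Delta_j$ elements to $S_j$}, where
\[
\Delta_0=\Delta_1=1,\qquad\Delta_{j+2}=3cL_{j+1}^7\Delta_j.
\]
To see this, order the members of $S_j$ in each window by request time. The window bumps exactly those whose rank exceeds its quota. A new member of $S_j$ may be bumped itself, and it pushes at most one other member past the quota in each of its windows. It thus causes at most $1+2cL_{j+1}^7$ new bumps. Add the at most $\Delta_j$ new members one at a time, and allow one more element in case the added request has class $j+2$. This gives (c).

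We have
\[
\alpha_{j+2}\Delta_{j+2}=9c^2L_jL_{j+1}^7\,\alpha_j\Delta_j
\quad\text{and}\quad L_{j+2}^{1/2}=L_{j+1}^{10}.
\]
Induction therefore gives $\alpha_j\Delta_j\le L_j^{1/2}$ for all $j$.

Let $Y$ be as in part 2. It counts the members of $S_j\cap\mathcal A$ of class less than $j$. By (a) and (c), deleting one request lowers $Y$ by an amount in $[0,\Delta_j]$. By (a) and (b), a counted request can drop out only if the deleted request lies in its certificate. These decrements thus sum to at most $\alpha_jY$, and \eqref{eq:self} gives
\begin{equation}\label{eq:Y}
\Prob(Y\ge2s)\le\exp\bigl(-s/(4L_j^{1/2})\bigr)\quad\text{for }s\ge\E Y.
\end{equation}
By the Mecke formula for Poisson processes, part 1 at level $j-2$ implies $\E Y\le\nu L_j^{-5}$. It therefore implies part 2 at level $j$.

We now prove part 1 by induction on $j$. Only requests of class at most $j$ can be bumped at level $j$. Inserting a request does not alter the bookings of earlier ones. So a given window of lane $\ell$ can be full for the inserted request only if $Z+Y\ge Q_{\ell j}$ in the original process. Here $Z$ counts the class-$j$ requests with a nominal entry in the window, and $Y$ counts those bumped into level $j$ with such an entry. Since $s_j\ge1$, this requires
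\[
Z\ge\rho_{\ell j}L_j+s_j\qquad\text{or}\qquad Y\ge2s_j.
\]
The variable $Z$ is Poisson with mean at most $\rho_{\ell j}L_j\le2cL_j$. By \eqref{eq:chernoff}, the first event has probability at most $p_j$.

For $j\le1$ we have $Y=0$. For $j\ge2$, part 2 is available by induction, with $\nu\le2cL_j$ and $s=s_j=c^{1/2}L_j^{3/4}$. It bounds the probability of the second event by $\exp(-L_j^{1/4})$.

Sum over the inspected windows and use \eqref{eq:pj}. For $j=0$ the bump probability is at most
\[
2c^8c^{-150}\le c^{-100}=L_2^{-5}.
\]
For $j\ge1$ it is at most
\[
4L_j^{141}\exp(-L_j^{1/4})\le\exp(-L_j^{1/5})\le L_j^{-2000}=L_{j+2}^{-5},
\]
since $L_j\ge c_0$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Write $L=L_j$, $s=s_j$, $R=L'^2$, $F=L'^3$ and $\eta=1/L'$.

\emph{Time changes.} For each request $a$ we will choose numbers $U_{a,k}\in[0,R]$, $k\in\mathbb Z$. Let $\varphi_a$ be the piecewise linear interpolation of the values $\varphi_a(kF)=U_{a,k}$. An event of $a$ at old time $t$ is moved to the time $u$ that solves
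\[
u-\varphi_a(u)=t.
\]
The left side has slope in $[1-\eta,1+\eta]$. Hence $u$ is unique, and parts 2 and 3 hold for any choice of the $U_{a,k}$.

For a lane $\ell$ and a level-$j$ window $[u,u+L)$, let $Z_{\ell,u}$ count the requests $a$ whose old entry $t$ into $\ell$ satisfies
\begin{equation}\label{eq:test}
u-t\le\varphi_a(u)<u-t+(1+\eta)L.
\end{equation}
By the slope bound, every request whose new entry into $\ell$ lies in the window is counted. We say that \emph{test} $(\ell,u)$ \emph{fails} if $Z_{\ell,u}>q_\ell L+2s$. It suffices to choose the $U_{a,k}$ online so that no test fails.

A test \emph{involves} the requests whose old entry into $\ell$ lies in $[u-R,u+2L]$. No other request can satisfy \eqref{eq:test}. The test belongs to \emph{frame} $k$ if $kF\le u<(k+1)F$. It then depends only on $U_{a,k}$ and $U_{a,k+1}$ for the requests it involves.

\emph{A single test.} Let the $U_{a,k}$ be independent and uniform on $[0,R]$. Then $\varphi_a(u)$ is a convex combination of two independent uniform variables. Its density $g$ is the same for all $a$, is unimodal, and is at most $2/R$.

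An interval of length $w$ contains at most $q_\ell(w+2L')$ old entries into $\ell$. Apply this to the intervals $\{t:g(v-t)>h\}$ and integrate over $0\le h\le2/R$. For every $v$ this gives
\[
\textstyle\sum_tg(v-t)\le q_\ell(1+4L'/R)=q_\ell(1+4\eta),
\]
where the sum runs over the old entries into $\ell$. Integrating over $v\in[u,u+(1+\eta)L]$ yields
\[
\E Z_{\ell,u}\le q_\ell L(1+\eta)(1+4\eta)\le q_\ell L+12cL\eta\le q_\ell L+s.
\]
Each request enters $\ell$ at most once, so $Z_{\ell,u}$ is a sum of independent indicators. Also $q_\ell L+2s\le3cL$. By \eqref{eq:chernoff} and \eqref{eq:pj}, the test fails with probability at most $p_j\le L'^{-24}$.

\emph{Dependence between tests.} A test involves at most $q_\ell(R+2L+2L')\le4cR$ requests. The entries relevant to two consecutive frames lie in an interval of length $2F+R+2L$. By the gap hypothesis, a request has at most $6c^2F$ entries there. Windows start at least $1/c$ apart, so each entry is relevant to at most $2cR$ tests. Within two consecutive frames, a test therefore shares requests with at most
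\[
d=4cR\cdot6c^2F\cdot2cR\le48L'^{11}
\]
tests.

\emph{Online choice.} At step $k$ we fix all the values $U_{a,k}$. We maintain two properties:
\begin{enumerate}
\item[(i)] no test of frame $k-1$ or earlier fails;
\item[(ii)] each test of frame $k$ has conditional failure probability at most $L'^{-12}$, given the values fixed so far and with the $U_{a,k+1}$ independent and uniform.
\end{enumerate}
For $k\le-2$ these tests involve no requests, so both properties hold with $U_{a,k}=0$.

Suppose that they hold after step $k-1$. Set $U_{a,k}=0$ for every request involved in no test of frames $k-1$ and $k$. Let the finitely many remaining $U_{a,k}$ be independent and uniform.

For each test of frame $k-1$, the bad event is that it fails. This has probability at most $L'^{-12}$, by (ii) at the previous step. For each test of frame $k$, the bad event is that its conditional failure probability given the $U_{a,k}$ exceeds $L'^{-12}$. Such a test depends on no value fixed earlier, so by Markov's inequality this event has probability at most $L'^{-24}/L'^{-12}=L'^{-12}$.

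Each bad event depends only on the $U_{a,k}$ of the requests that its test involves. Since $3dL'^{-12}\le144/L'\le1$, the local lemma provides values that avoid all the bad events. This establishes (i) and (ii) at step $k$, and part 1 follows.

Finally, step $k$ reads only old events up to time $(k+1)F+2L$. The new events up to time $u$ are determined by the old events up to $u$ and by the steps up to $k=\lceil u/F\rceil$. For this $k$ we have $(k+1)F+2L\le u+3F$, which proves part 4.
\end{proof}

\end{document}
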